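\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof for Locally Differentially Private\\ Minimum Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the problem of estimating the minimum of $N$ users' values under local differential privacy. Fukuchi, Yu, Haishima, and Sakuma showed that binary search with randomized response has $O((\ln^6N/\epsilon^2N)^{1/2\alpha})$ error on every $\alpha$-fat distribution, without knowing $\alpha$. We give a short, self-contained proof of their main theorem, for the same mechanism and the same parameters. We draw the privacy noise in advance, in a way that makes the noisy count a monotone function of the query point. It then suffices to apply Hoeffding's inequality at two fixed points. One argument covers both fixed and i.i.d.\ data, and it needs no empirical quantiles, order statistics, or entropy method. We also give a short direct proof of the accompanying $\Omega((1/\epsilon^2N)^{1/2\alpha})$ lower bound.
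\end{abstract}

\section{Introduction}

A server that wants statistics about a population often cannot be trusted with the underlying records. {\em Differential privacy}~\citep{Dwork2006} limits what a released output reveals about one person. Its {\em local} version (LDP) imposes this limit on everything that the server receives~\citep{Warner1965,Evfimievski2003,Duchi2013}.

\citet{Fukuchi2019} studied {\em minimum finding} in the local model.\footnote{Statement numbers and comparisons of proofs refer to the arXiv version. The journal version~\citep{Fukuchi2022} announces the same rates; we have not examined its proofs.} They showed that consistent estimation is impossible in general. Their main theorem says that it becomes possible when enough mass lies near the minimum, and that a private binary search adapts to how much there is. The amount of mass is measured as follows.

\begin{definition}[$\alpha$-fatness~\citep{Fukuchi2019}]\label{def:fat}
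Let $F$ be the cumulative function of a distribution on $[-1,1]$, and put $x_{\min}=\inf\{x:F(x)>0\}$. Given $\alpha>0$, we call $F$ $\alpha$-fat, with constants $C>0$ and $\bar x\in(x_{\min},1]$, if $F(x)\ge C(x-x_{\min})^\alpha$ whenever $x_{\min}<x<\bar x$.
\end{definition}

The difficulty in the analysis is that the same users answer in every round. Each query point therefore depends on the very data that are queried. The original proof handles this by comparing the output with an empirical quantile. It bounds the privacy noise by an inequality from the entropy method~\citep{Boucheron2003} and follows the whole sequence of wrong turns of the search. It then locates the empirical quantile twice: once for fixed data, and once for i.i.d.\ data through moments of order statistics.

This paper makes two contributions.
\begin{description}
\item[Short proof of the main theorem] Randomized response to a threshold query can be produced by occasionally replacing one's value with $\pm\infty$ and then answering truthfully. With this description, the noisy count is non-decreasing in the query point {\em for every outcome of the noise}. Its values at two non-random points $a<b$ then settle the decision at every query point outside $(a,b)$, however that point was chosen. At a non-random point, the count is a sum of independent signs in both data settings, so one tail bound controls the sampling error and the privacy noise together. This proves the main theorem \citep[Theorem~2]{Fukuchi2019} in three short steps, with explicit constants.

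\item[Short proof of the lower bound] We also prove the lower bound \citep[Theorem~3]{Fukuchi2019} from first principles. The original proof invokes a private Le Cam inequality of \citet{Duchi2016} and treats $\alpha<1$ and $\alpha\ge1$ separately. We use one pair of distributions for all $\alpha$, and the identity $uv=(\frac{u+v}{2})^2-(\frac{u-v}{2})^2$.
\end{description}

The mechanism and the rates are due to \citet{Fukuchi2019}; what we contribute is the proofs. They are given in full in the appendix, and the main one is in Appendix~\ref{app:utility}.

\section{Preliminaries}\label{sec:prelim}

A protocol runs for finitely many steps. In each step one user, selected on the basis of the earlier reports, sends a report whose law depends only on that user's value and the earlier reports. If we group the steps by user, the transcript $z$ of all reports has likelihood
\[
\prod_{i=1}^N q_i(z,x_i)
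\]
with respect to a measure $\mu$ that does not depend on the data $x_1,\dots,x_N$. For discrete reports, $q_i(z,x_i)$ is the product of the conditional probabilities of the reports of user $i$. In general it is a product of jointly measurable conditional densities. Any coins of the aggregator are included in $z$, and their law in $\mu$.

\begin{definition}[Local differential privacy]\label{def:ldp}
A protocol is $\epsilon$-locally differentially private if, for every user $i$ and all values $x,x'$, we have $q_i(z,x)\le e^\epsilon q_i(z,x')$ for $\mu$-almost all $z$.
\end{definition}

This covers the interactive mechanisms of \citet{Duchi2013}, in which each user reports once. It also covers repeated reports whose privacy parameters sum to at most $\epsilon$ for each user.

{\em Randomized response}~\citep{Warner1965} with parameter $\eta$ takes a sign in $\{-1,1\}$, keeps it with probability $e^\eta/(1+e^\eta)$, and reverses it otherwise.

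Our only probabilistic tool is the inequality of \citet{Hoeffding1963}. If $S$ is a sum of $N$ independent random variables with values in $[-1,1]$, then for $s\ge0$,
\begin{equation}\label{eq:hoeffding}
\p\{S-\E S\ge s\}\le e^{-s^2/2N}\quad\text{and}\quad \p\{S-\E S\le -s\}\le e^{-s^2/2N}.
\end{equation}
To recall why, the second derivative of the log-moment generating function of a summand is the variance of a law on $[-1,1]$, and so is at most $1$. Hence $\E e^{\lambda(S-\E S)}\le e^{N\lambda^2/2}$, and Markov's inequality with $\lambda=\pm s/N$ gives \eqref{eq:hoeffding}.

{\bfseries Notations.} We set $\sign(x)=1$ on $[0,+\infty]$ and $\sign(x)=-1$ on $[-\infty,0)$. The distance from a point $x$ to an interval $J$ is $\dist(x,J)$. An exponent $1/2\alpha$ means $1/(2\alpha)$.

\section{Problem Setup}

Each of $N\ge2$ users holds a value $x_i\in[-1,1]$. As in \citet{Fukuchi2019}, an unknown cumulative function $F$ governs these values in one of two ways.
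\begin{description}
\item[(Fixed data)] The values are non-random, and the $i$th smallest satisfies $F(x_{(i)})=(i-1)/(N-1)$.
\item[(i.i.d.\ data)] The values are independent draws from $F$.
\end{description}
The aggregator computes an estimate $\tilde x$ from the transcript. Its error is $\Err=\E|\tilde x-x_{\min}|$, where the expectation covers both the protocol and the data.

We need just two facts about these settings. In both, the $x_i$ are independent (constants being independent), and
\begin{equation}\label{eq:G}
G(\tau):=\frac1N\sum_{i=1}^N\p\{x_i\le\tau\}\quad\text{satisfies}\quad |G(\tau)-F(\tau)|\le\frac1N\quad\text{for all }\tau\in\mathbb R.
\end{equation}
For i.i.d.\ data, $G=F$. For fixed data with $G(\tau)=k/N$, we have $F(\tau)\ge F(x_{(k)})\ge(k-1)/N$ if $k>0$, and $F(\tau)\le F(x_{(k+1)})\le(k+1)/N$ if $k<N$. The remaining cases follow from $0\le F\le1$.

\section{Algorithm}

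Algorithm~\ref{alg} is the mechanism of \citet[Algorithm~2]{Fukuchi2019}. In each round, it estimates the fraction of users at or below the midpoint of the current interval. It keeps the left half if this estimate reaches a threshold $\gamma$, and the right half otherwise. Throughout, we write
\[
\eta=\frac{\epsilon}{L},\qquad \rho=\frac{e^\eta-1}{e^\eta+1}.
\]

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\Input{Depth $L$ and threshold $\gamma$}
$[\ell_1,r_1]=[-1,1]$\;
\For{$t=1$ \KwTo $L$}{
 $\tau_t=(\ell_t+r_t)/2$\;
 Each user $i$ sends $z_{t,i}$, the randomized response to $\sign(\tau_t-x_i)$ with parameter $\eta$\;
 \eIf{$\frac12+\frac{1}{2\rho N}\sum_{i=1}^N z_{t,i}\ge\gamma$}{
  $[\ell_{t+1},r_{t+1}]=[\ell_t,\tau_t]$\;
 }{
  $[\ell_{t+1},r_{t+1}]=[\tau_t,r_t]$\;
 }
}
\Return{$\tilde x=(\ell_{L+1}+r_{L+1})/2$}
\caption{Private binary search for the minimum}\label{alg}
\end{algorithm}

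\section{Analyses}

{\bfseries Adaptive upper bounds and privacy of Algorithm~\ref{alg}.} The following is the main theorem of \citet{Fukuchi2019}, together with an explicit form of its bound.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is $\epsilon$-locally differentially private for all $\epsilon>0$, $L$, and $\gamma$. Now let $F$ be $\alpha$-fat with constants $C$ and $\bar x$, let $h=h_N>0$, and set
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{\frac{4e^{\eta}(1+e^{\eta})h}{(e^{\eta}-1)^2N}}.
\end{equation}
In both data settings, if $2\gamma<C(\bar x-x_{\min})^\alpha$, then
\begin{equation}\label{eq:explicit}
\Err\le\left(\frac{2\gamma}{C}\right)^{1/\alpha}+8e^{-h}+2^{-L}.
\end{equation}
With no condition on $\gamma$, we have, for fixed $\epsilon$ and more generally for $\epsilon=O(L)$,
\begin{equation}\label{eq:rate}
\Err=O\left(\left(\frac{L^2h}{\epsilon^2N}\right)^{1/2\alpha}+e^{-h}+2^{-L}\right).
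\end{equation}
For unrestricted $\epsilon$, \eqref{eq:rate} holds with $(L+\epsilon)^2$ in place of $L^2$, and with a constant that depends only on $\alpha$, $C$, and $\bar x-x_{\min}$.
\end{theorem}

A restriction on large $\epsilon$ is implicit in the original theorem, as its authors point out in their Section~6.1. Remark~\ref{rem:eps} shows that \eqref{eq:rate} is false without one.

The two adaptive rates follow by choosing $h$ and $L$. The first uses a known lower bound on $\alpha$, and the second uses no knowledge of $\alpha$. In both, $F$ is $\alpha$-fat and $\epsilon=O(L)$.

\begin{corollary}\label{cor:known}
Let $0<\alpha_0\le\alpha$. If $h=\ln(N)/(2\alpha_0)$ and $L=\Theta(\ln N)$ with $L\ge\log_2(N)/(2\alpha_0)$, then $\Err=O((\ln^3N/\epsilon^2N)^{1/2\alpha})$.
\end{corollary}

\begin{corollary}\label{cor:unknown}
If $h=\Theta(\ln^2N)$ and $L=\Theta(\ln^2N)$, then $\Err=O((\ln^6N/\epsilon^2N)^{1/2\alpha})$.
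\end{corollary}

{\bfseries Lower bound.} These rates are optimal up to logarithmic factors. The next theorem applies to every protocol of Section~\ref{sec:prelim}, including those that, like Algorithm~\ref{alg}, return to the same user many times.

\begin{theorem}\label{thm:lower}
Fix $\alpha,C>0$ and $\bar x\in(-1,1]$, and put $w=\min\{C^{-1/\alpha},1+\bar x\}$. In the i.i.d.\ data setting, for every $\epsilon$-locally differentially private protocol there is an $\alpha$-fat $F$, with constants $C$ and $\bar x$, for which
\[
\Err\ge\frac{3\delta}{16},\qquad\text{where}\quad \delta=\min\left\{\frac w2,\ \left(\frac{1}{C^2(e^\epsilon-1)^2N}\right)^{1/2\alpha}\right\}.
\]
In particular, $\Err=\Omega((1/\epsilon^2N)^{1/2\alpha})$ if $\epsilon\le1$ and $\epsilon^2N$ is bounded away from zero.
\end{theorem}

The last condition is needed because the constant estimate $0$ has error at most $1$.

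\section{Related Work}

Before \citet{Fukuchi2019}, binary search with randomized response was used for medians by \citet{Cyphers2017} and for quantiles by \citet{Gaboardi2019}. The latter analysis also rests on elementary tail bounds, with one for the sampling error and another for the privacy noise. However, their protocol queries each user only once, so the query point is independent of the values being queried. \citet{Aamand2025} obtained the optimal sample complexity for quantiles on a finite domain, again with one query per user, by building on noisy binary search~\citep{Karp2007}. These results concern mechanisms other than Algorithm~\ref{alg}.

The routine way to carry such an analysis over to Algorithm~\ref{alg} is to condition on the data and the past, bound the noise in each round, and take a union bound. This leaves the sampling error to a separate argument, and the union bound puts a factor $L$ on the exponential term. The monotone coupling removes the separate argument. To avoid the factor $L$, we charge a mistake in round $t$ only $O(2^{-t})$. We take this idea from the proof of Lemma~1 of \citet{Fukuchi2019}; it also appears in \citet{Wu2017}. We need it only for the first bad round.

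Describing randomized response as ``tell the truth or toss a fair coin'' is folklore; see, for example, \citet{WaudbySmith2022}, and \citet{Balle2019} for a general decomposition of this kind. Monotone coupling is also a standard device. Our step is to use the same coins at all potential query points, which reduces an adaptive query to two fixed ones. We are not aware of an earlier analysis of Algorithm~\ref{alg} along these lines.

Theorem~\ref{thm:lower} uses Le Cam's two-point method, which \citet{Duchi2013,Duchi2016} developed for local privacy. Two-point lower bounds for fully interactive protocols are already known. \citet{Joseph2019} proved them through the Hellinger distance, extending techniques of \citet{Braverman2016}; see also \citet{DuchiRogers2019}. The product form of the likelihood is the familiar rectangle property of communication protocols, which \citet{Liu2026} recently used in the same privacy model. Our proof is a direct calculation from this product form.

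\section{Conclusion}

We gave a short proof of the adaptive error bound for locally private minimum finding. Once the noise is drawn so that the noisy count is monotone, the bound follows from Hoeffding's inequality at two points and a geometric series, for fixed and i.i.d.\ data alike. Together with the direct lower bound, this gives an elementary proof that the mechanism is optimal up to logarithmic factors.

\appendix

\section{Analyses of Algorithm~\ref{alg}}

\subsection{Utility Analysis}\label{app:utility}

\begin{proof}[Proof of the error bounds in Theorem~\ref{thm:main}]
We begin with \eqref{eq:explicit}. Since $\Err\le2<8/e$, we may assume $h\ge1$. Then \eqref{eq:gamma} gives
\begin{equation}\label{eq:facts}
\gamma\ge2\sqrt{h/N}\ge\frac2N
\qquad\text{and}\qquad
N\rho^2\gamma^2=\frac{4e^\eta h}{1+e^\eta}\ge2h.
\end{equation}

{\bfseries Step 1: Make the noisy count monotone.} For each round $t$ and user $i$, let $y_{t,i}$ be $x_i$ with probability $\rho$, and $-\infty$ or $+\infty$ with probability $(1-\rho)/2$ each. These choices are made independently of each other and of the data. Whatever the data and the earlier rounds, $\sign(\tau_t-y_{t,i})$ equals $\sign(\tau_t-x_i)$ with probability $(1+\rho)/2=e^\eta/(1+e^\eta)$, independently over $i$. We may therefore take $z_{t,i}=\sign(\tau_t-y_{t,i})$. Round $t$ then tests whether $\Phi_t(\tau_t)\ge\gamma$, where
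\[
\Phi_t(\tau)=\frac12+\frac{1}{2\rho N}\sum_{i=1}^N\sign(\tau-y_{t,i})
\]
is a non-decreasing function of $\tau$. At a non-random $\tau$, the $N$ signs are independent with means $\rho(2\p\{x_i\le\tau\}-1)$, so $\E\Phi_t(\tau)=G(\tau)$.

{\bfseries Step 2: Check two fixed points.} Take any $a<x_{\min}$, and let $b=x_{\min}+(2\gamma/C)^{1/\alpha}<\bar x$. Then $F(a)=0$, and $F(b)\ge2\gamma$ by fatness. By \eqref{eq:G} and \eqref{eq:facts},
\begin{equation}\label{eq:margin}
G(a)\le\gamma/2\qquad\text{and}\qquad G(b)\ge3\gamma/2.
\end{equation}
Call round $t$ {\em good} if $\Phi_t(a)<\gamma\le\Phi_t(b)$, and {\em bad} otherwise. In a bad round, $\Phi_t(a)$ is at least $\gamma/2$ above its mean, or $\Phi_t(b)$ is at least $\gamma/2$ below its mean. Thus \eqref{eq:hoeffding} with $s=\rho N\gamma$ gives
\[
\p\{\text{round $t$ is bad}\}\le2e^{-N\rho^2\gamma^2/2}\le2e^{-h}.
\]

{\bfseries Step 3: Stop at the first bad round.} The interval $[\ell_t,r_t]$ meets $[a,b]$ exactly when $r_t\ge a$ and $\ell_t\le b$. This holds for $t=1$, and a good round preserves it by monotonicity. Indeed, the right end moves to $\tau_t$ only if $\Phi_t(\tau_t)\ge\gamma$, which forces $\tau_t>a$. The left end moves to $\tau_t$ only if $\Phi_t(\tau_t)<\gamma$, which forces $\tau_t<b$.

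If all rounds are good, the final interval meets $[a,b]$, so its midpoint $\tilde x$ is within $2^{-L}$ of $[a,b]$. If $t$ is the first bad round, then $[\ell_t,r_t]$ meets $[a,b]$, contains $\tilde x$, and has length $2^{2-t}$. Hence
\begin{equation}\label{eq:dist}
\E\dist(\tilde x,[a,b])\le2^{-L}+\sum_{t=1}^L2^{2-t}\cdot2e^{-h}\le2^{-L}+8e^{-h}.
\end{equation}
Since $|\tilde x-x_{\min}|\le(b-a)+\dist(\tilde x,[a,b])$, letting $a\uparrow x_{\min}$ proves \eqref{eq:explicit}.

It remains to read off the rate. If the condition for \eqref{eq:explicit} fails, then trivially $\Err\le2\le2(2\gamma/C)^{1/\alpha}/(\bar x-x_{\min})$. In all cases, therefore, $\Err=O(\gamma^{1/\alpha}+e^{-h}+2^{-L})$. For every $h>0$ we have $N\rho^2\gamma^2\le4h$ and $1/\rho=1+2/(e^\eta-1)\le1+2L/\epsilon$. So $\gamma^2\le16(L+\epsilon)^2h/(\epsilon^2N)$, which gives both forms of \eqref{eq:rate}.
\end{proof}

The next two remarks are not part of the proof. They compare Theorem~\ref{thm:main} with the original statements.

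\begin{remark}[Constants]
Under the condition for \eqref{eq:explicit} we have $2\gamma\le F(b)\le1$, so $N\gamma\ge4h/\gamma\ge8h$. For $h\ge2$, the deviation $\gamma/2$ in Step~2 can thus be replaced by $\gamma-1/N\ge15\gamma/16$. The term $8e^{-h}$ in \eqref{eq:explicit} then improves to $8e^{-3h}\le e^{-h}$. In this range we obtain the explicit fixed-data bound of \citet[Theorem~4]{Fukuchi2019}, without its leading factor $2$ and in both settings.
\end{remark}

\begin{remark}[Large $\epsilon$]\label{rem:eps}
Let the data be i.i.d.\ uniform on $[-1,1]$, so that $\alpha=1$. Take $\epsilon=N$, $h=\ln N$, and $L=\lceil\log_2N\rceil$. The right-hand side of \eqref{eq:rate} is then $O(1/N)$. For large $N$, the points $a=-1+\gamma$ and $b=-1+3\gamma$ lie in $[-1,1]$ and satisfy \eqref{eq:margin}, so \eqref{eq:dist} holds for them. Hence $\Err\ge\gamma-9/N\ge2\sqrt{\ln(N)/N}-9/N$, and \eqref{eq:rate} fails.
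\end{remark}

\subsection{Privacy Analysis}

\begin{proof}[Proof of the privacy claim in Theorem~\ref{thm:main}]
A transcript $z$ determines $\tau_1,\dots,\tau_L$. Thus $q_i(z,x)$ is a product of $L$ factors, each equal to $e^\eta/(1+e^\eta)$ or $1/(1+e^\eta)$. Changing $x$ multiplies this product by at most $e^{L\eta}=e^\epsilon$.
\end{proof}

\section{Proofs}

\subsection{Proof for Adaptive Rates}

\begin{proof}[Proof of Corollaries~\ref{cor:known} and~\ref{cor:unknown}]
With either choice of parameters, $e^{-h}$ and $2^{-L}$ are at most $N^{-1/2\alpha}$ for all large $N$. Since $\epsilon=O(L)$ and $h\to\infty$, the first term of \eqref{eq:rate} dominates them. Finally, $L^2h$ is $\Theta(\ln^3N)$ in the first case and $\Theta(\ln^6N)$ in the second.
\end{proof}

\subsection{Proof for Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $c=\bar x-w\ge-1$. Let $X_0$ have the cumulative function $F_0$ that equals $0$ below $c$, equals $C(x-c)^\alpha$ on $[c,\bar x)$, and equals $1$ from $\bar x$ on. This is valid because $Cw^\alpha\le1$. Let $X_1=\max\{X_0,c+\delta\}$. Its cumulative function $F_1$ vanishes below $c+\delta$ and agrees with $F_0$ from there on. So $F_0$ and $F_1$ are both $\alpha$-fat with constants $C$ and $\bar x$, their minima are $c$ and $c+\delta$, and
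\begin{equation}\label{eq:close}
(e^\epsilon-1)\,\p\{X_0\ne X_1\}=(e^\epsilon-1)\,C\delta^\alpha\le N^{-1/2}.
\end{equation}

Let $Y$ be independent of $X_0$, with cumulative function $(F_0+F_1)/2$. Define the following functions of the transcript $z$:
\[
u_i=\E q_i(z,X_0),\qquad v_i=\E q_i(z,X_1),\qquad m_i=\E q_i(z,Y)=\frac{u_i+v_i}{2}.
\]
The products $f_0=\prod_iu_i$, $f_1=\prod_iv_i$, and $f=\prod_im_i$ are the densities of the transcript for i.i.d.\ data from $F_0$, $F_1$, and $(F_0+F_1)/2$. In particular, each integrates to $1$.

By Definition~\ref{def:ldp} and Fubini's theorem, for almost every $z$ the three numbers $q_i(z,X_0)$, $q_i(z,X_1)$, and $q_i(z,Y)$ are almost surely within a factor $e^\epsilon$ of one another. Any two of them then differ by at most $e^\epsilon-1$ times the smallest, so
\[
|q_i(z,X_0)-q_i(z,X_1)|\le(e^\epsilon-1)\,\mathbf 1_{X_0\ne X_1}\,q_i(z,Y).
\]
Taking expectations and using \eqref{eq:close} gives $|u_i-v_i|\le m_i/\sqrt N$. Therefore
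\[
f_0f_1=\prod_{i=1}^N\left(m_i^2-\frac{(u_i-v_i)^2}{4}\right)\ge\left(1-\frac1{4N}\right)^Nf^2\ge\frac34f^2.
\]
By the Cauchy--Schwarz inequality,
\[
\frac34\le\left(\int\sqrt{f_0f_1}\,d\mu\right)^2\le\int\max\{f_0,f_1\}\,d\mu\int\min\{f_0,f_1\}\,d\mu\le2\int\min\{f_0,f_1\}\,d\mu.
\]
Every estimate satisfies $|\tilde x-c|+|\tilde x-(c+\delta)|\ge\delta$. The errors under $F_0$ and $F_1$ thus sum to at least $\delta\int\min\{f_0,f_1\}\,d\mu\ge3\delta/8$, and one of them is at least $3\delta/16$. The last claim follows from $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$.
\end{proof}

\end{document}
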